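# The Size of Shaped Rewards for Hard ω-regular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward shaping turns discounted reward maximization under an almost-sure ω-regular constraint into an unconstrained problem. This paper asks how large the shaped rewards must be when the designer knows the number of states $n$ and a lower bound $p$ on the non-zero transition probabilities, but not the transitions. We require shaping to enforce the constraint and to preserve optimality and the optimal value approximately. Let $R$ be the largest absolute shaped reward and $H$ the effective horizon of the shaped problem. For $p\le 1/n$ we determine the worst-case value of $\ln R$ up to polynomial factors. If shaping only imposes penalties, it is $1+p^{-n}/H$, so the penalty of Zeitler et al. (2024) is essentially the best of its kind. If bonuses are allowed but no actions are added, it is $1+\sqrt{p^{-n}/H}$. Both lower bounds hold for reachability, against unlimited memory and randomization. For every fixed $p<1/2$ and fixed discount factor, they make $R$ doubly exponential in $n$. Finally, if bonuses are allowed and the agent may place bids that do not affect the dynamics, a polynomial $\ln R$ suffices. All three upper bounds are reductions to ordinary discounted optimization over all policies.

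## 1 Introduction

The usual way to make a reward-maximizing agent respect a requirement is to attach a sufficiently large penalty to it. The size of that penalty matters, because the agent must still resolve the original reward next to it. For safety requirements a singly exponential penalty is enough. In a Markov Decision Process (MDP) with $n$ states and non-zero probabilities at least $p$, a violation that cannot be ruled out occurs within $n$ steps with probability at least $p^n$.

Reachability and fairness are harder, since no finite run witnesses their violation. Zeitler et al. (2024, Theorem 4.1) showed that a penalty can enforce them nonetheless. They add a step counter to the MDP, penalize runs that miss a deadline $m$, and optimize over a restricted class of "$k$-memory" policies. The parameters in their proof can be chosen without knowing the transitions, given $n$ and $p$. The deadline is then about $p^{-n}$, and the penalty exceeds $\gamma^{-m}$, where $\gamma$ is the discount factor. It is therefore doubly exponential in $n$.

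This work determines how far that construction can be improved. We study arbitrary *shapers*, which watch the run, keep memory, toss coins and pay rewards. A shaper may use its own discount factor $\lambda$, with horizon $H=1/(1-\lambda)$. It is *correct* if, whenever the constraint can be met, its optimal policies meet it and are $\epsilon$-optimal, and its optimal value is within $\epsilon$ of the true one. Let $R$ be its largest absolute reward, and put

$$\theta=\frac{1-p}{p},\qquad N=\left\lfloor(\theta-1)\,\theta^{\,n-4}\right\rfloor .$$

Our results for correct shapers are as follows.

| The shaper uses | $\ln R$ necessary | $\ln R$ sufficient |
|---|---|---|
| penalties only ($\lambda=\gamma$), with or without bids | $N/(2H)$ | $1+p^{-n}/H$ |
| penalties and bonuses, without bids | $\frac14\sqrt{N/H}$ | $1+\sqrt{p^{-n}/H}$ |
| penalties, bonuses and bids | – | $1$ |

Discount factors are at least $1/2$ throughout. The lower bounds assume $n\ge5$, $p<1/2$, $\epsilon\le1/10$ and $N\ge25H$, and omit an additive $O(\ln H)$. The upper bounds omit a factor polynomial in $n$, $\ln(1/p)$, $\ln(1/\epsilon)$, $1/(1-\gamma)$ and $\ln H$. When $p\le1/n$ we have $N\ge p^{3-n}/6$, so the first two rows are tight up to such factors and a fixed power of $p$. For constant $p$, a gap remains between the bases $\theta$ and $1/p$.

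The second row is the main result. Bonuses let a shaper detect a violation, in expectation, long before a compliant run would typically reach its target. The saving is a square root, and no design without added actions saves more. The third row shows that the restriction on actions is needed: the double exponential disappears once the agent can report a few numbers to the shaper.

**Related Work** Discounted optimization under reachability or ω-regular constraints is studied by Savas et al. (2021), Hahn et al. (2023) and Zeitler et al. (2024). Penalties that enforce safety are analyzed by Massiani et al. (2021), Nangue Tasse et al. (2023) and Miller et al. (2024). For ω-regular objectives without a second reward, Hahn et al. (2019) and Bozkurt et al. (2020) keep rewards bounded and let the effective horizon grow with the MDP. Our second row gives the rate of exchange between horizon and reward size.

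The closest negative result is due to Alur et al. (2021, Theorem 1). They show that no discounted, history-dependent reward preserves optimality for reachability over all transition functions; see also Yang et al. (2022). Their proof sends transition probabilities to zero, so it does not apply once $p$ is known. It is also well known that an almost-sure policy may need exponentially many steps to reach its target (see, for example, Gaba & Guha, 2026). That fact limits shapers based on deadlines, but our upper bounds show that it does not by itself limit general shapers. We know of no earlier doubly exponential lower bound for general shapers, and of no earlier construction with either of our two savings.

Several of our tools come from elsewhere. The square-root lower bound adapts the polynomial method of Nisan & Szegedy (1994). Wu & Yang (2019) use unbiased estimates of Chebyshev polynomials to separate zero probabilities from small ones. Our bids follow the idea of scoring rules and rational proofs (Azar & Micali, 2012). Our shapers begin with $k$ steps of reward collection, as in Zeitler et al. (2024), and then punish departures from a stationary policy, a device that Le et al. (2024) use for average rewards.

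## 2 Reward Shapers for Markov Decision Processes

**Instances.** An *instance* is the information available to the designer. It consists of:

- a set $Q$ of $n$ states, an initial state $q_0$, and a finite non-empty set $A(q)$ of actions for each state;
- a set $S\subseteq Q$;
- rewards $r(q,a)\in[0,1]$ and a discount factor $\gamma\in[1/2,1)$;
- parameters $\epsilon\in(0,1)$ and $p\in(0,1/2]$.

An MDP $M$ on these states and actions *fits* the instance if all its non-zero transition probabilities are at least $p$.

**Hard Constraints.** Policies may be randomized and history dependent. We write $J(\sigma)$ for the expected $(r,\gamma)$-discounted reward of $\sigma$. A policy is *feasible* if it satisfies $\Box\Diamond S$, that is, visits $S$ infinitely often, with probability 1. We call $M$ feasible if it has such a policy, and then let $\mathrm{val}(M)$ be the supremum of $J$ over feasible policies. Reachability is the case where $S$ is absorbing. General ω-regular constraints reduce to $\Box\Diamond S$ by a product with an automaton, in which case $n$ counts product states (Zeitler et al., 2024, Section 3).

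We use two classical facts.

**Proposition 2.1** (Baier & Katoen, 2008, Chapter 10)**.** *Let $Q_1$ be the set of states of a finite MDP from which some policy satisfies $\Box\Diamond S$ with probability 1. A single deterministic stationary policy $\sigma_g$ does so from every state of $Q_1$.*

**Proposition 2.2** (Puterman, 1994, Chapter 6)**.** *A discounted MDP with countably many states, finitely many actions and bounded rewards has a deterministic optimal policy. A policy is optimal from the initial state if and only if, almost surely, every action it plays attains the maximum in the Bellman equation.*

**Shapers.** A *shaper* $F$ has a countable memory set $Y$ with a fixed initial element, a finite non-empty set $B$ of *bids*, and a discount factor $\lambda\in[1/2,1)$. In state $q$ with memory $y$, the agent picks $a\in A(q)$ and $b\in B$. The MDP moves to a state $q'$ according to $(q,a)$ alone. The shaper then draws its next memory $y'$ from a distribution determined by $(y,q,a,b,q')$, and pays $r'(y,q,a,b,q',y')$. A shaper may depend on the instance, but not on $M$.

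This defines an MDP $M\otimes F$ on $Q\times Y$. We write $V^*(M)$ for its optimal $\lambda$-discounted value. Each policy of $M\otimes F$ yields a policy of $M$ by simulating the shaper.

The *range* of $F$ is $R=\sup|r'|$, which we assume finite, and its *horizon* is $H=1/(1-\lambda)$. The shaper is *passive* if $|B|=1$. It is *penalty-only* if $\lambda=\gamma$ and $r'\le r(q,a)$ always.

**Correctness.** A shaper is *correct* for an instance if the following hold for every feasible $M$ that fits it.

- **(C1)** Every optimal policy $\sigma$ of $M\otimes F$ is feasible and has $J(\sigma)\ge\mathrm{val}(M)-\epsilon$.
- **(C2)** $|V^*(M)-\mathrm{val}(M)|\le\epsilon$.

Condition (C2) fixes the scale of the rewards, which could otherwise be divided by any positive constant. The construction of Zeitler et al. (2024) is passive and penalty-only. Their Appendix B.4 establishes (C1) and (C2) when optimization is confined to $k$-memory policies.

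## 3 Lower Bounds

Throughout this section, $n\ge5$, $p<1/2$, $\epsilon\le1/10$ and $N\ge25H$. Both theorems concern the $n$-state reachability instance of Example A.1, in which the agent makes a single choice between two actions.

**Theorem 3.1.** *Every correct penalty-only shaper for this instance, with or without bids, satisfies*

$$R+1\ \ge\ \frac1{6H}\exp\!\Big(\frac N{2H}\Big).$$

*Proof Sketch.* The example contains one chain that never reaches $S$ and another that reaches it almost surely. Every path of at most $N/2$ steps is at least half as likely in the second chain as in the first. The second chain may be penalized by at most $\epsilon$. A constant part of the first chain's penalty must therefore come after step $N/2$. The full proof is in Appendix B.1. $\square$

This argument fails when bonuses can cancel penalties, and by Theorem 4.1 so does its conclusion. The square root of the exponent survives.

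**Theorem 3.2.** *Every correct passive shaper for this instance satisfies*

$$R\ \ge\ \frac1{64H}\exp\!\Big(\tfrac14\sqrt{N/H}\Big).$$

*Suppose that a passive shaper is only assumed to satisfy (C1). Then in some feasible MDP that fits the instance, a policy that never visits $S$ has shaped value within $8RH\exp(-\frac14\sqrt{N/H})$ of the optimum.*

The second statement does not depend on scale. For fixed $p$ and $H$, a solver needs doubly exponentially small error, relative to $R$, to exclude a policy that surely violates the constraint.

*Proof Sketch.* The example has a parameter $t\in[0,1]$. The shaped value $f(t)$ of one action extends analytically to an ellipse around $[0,1]$, where it is $O(RH)$. The constraint forces $f$ to jump between $0$ and $1/N$. Near-optimality for $r$ forces $f$ to vary by less than that jump on $\{1/N,2/N,\dots,1\}$. Such a function grows rapidly away from the real interval. The full proof is in Appendix B.1. $\square$

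For passive shapers, both proofs compare only the two deterministic policies of the example. The bounds therefore persist when optimization is confined to any class that contains these two policies, such as the $k$-memory policies.

## 4 Reward Shaping with Smaller Rewards

Let $L=n+\ln(1/p)+\ln(1/\epsilon)+1/(1-\gamma)+\ln H$, and let $\mathrm{poly}$ denote a universal polynomial.

**Theorem 4.1.** *For every instance and every $\lambda\in[1/2,1)$, there are correct finite-memory shapers of the following kinds.*

*(a) If $\lambda=\gamma$, a passive penalty-only shaper with $\ln R\le\mathrm{poly}(L)\,(1+p^{-n}/H)$.*

*(b) A passive shaper with $\ln R\le\mathrm{poly}(L)\,\big(1+\sqrt{p^{-n}/H}\big)$.*

*(c) A shaper with $|B|=O(n\ln(1/p))$ and $\ln R\le\mathrm{poly}(L)$.*

*In each case, an MDP $M$ that fits the instance is feasible if and only if $V^*(M)>-1$.*

*Proof Sketch.* The shaper pays the true reward for $k$ steps. After that, it holds the agent to the first action played in each state. Whenever a new state is committed, it tests whether the commitments have created a closed set outside $S$. For (a), the test is a deadline.

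For (b) and (c), the shaper samples the run about once every $H$ steps. Let $K$ be the transition matrix of the sampled chain. The determinant $\det(I-K_D)$ is zero if $D$ is closed, and it is at least $\mu=1/(1+2np^{-n}/H)$ if no closed set exists. Take any polynomial in this determinant and multiply it by the probability of one cycle through $D$. Each resulting monomial is the probability of a single walk, so the product can be charged in expectation from one run. A Chebyshev polynomial of degree about $\mu^{-1/2}$ separates $0$ from $[\mu,1]$, which gives (b). If the agent bids the determinant to within a factor of 2, degree $\mathrm{poly}(L)$ suffices, which gives (c). The full proof is in Appendices B.2 and B.3. $\square$

**Corollary 4.2.** *Fix $\lambda=\gamma$ and $\epsilon\le1/10$, and let $n\to\infty$ with $p\le1/n$. In the worst case over instances, the least range $R$ of a correct shaper satisfies*

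$$\ln\ln R=\begin{cases}(n+O(1))\ln(1/p)&\text{for penalty-only shapers,}\\[2pt] (n/2+O(1))\ln(1/p)&\text{for passive shapers.}\end{cases}$$

*Proof.* For $n\ge5$ and $p\le1/n$, we have $\theta-1\ge3/(5p)$ and $\theta^{n-4}\ge p^{4-n}/e$. Hence $N\ge p^{3-n}/6$. Also $\mathrm{poly}(L)\le p^{-O(1)}$. Now apply Theorems 3.1, 3.2 and 4.1. $\square$

These results concern the size of rewards. The shapers of Theorem 4.1 have large memories, and we make no claim that they are efficient to learn with. The lower bounds concern a reward scheme fixed in advance. They do not apply to an algorithm that first learns the transition graph and then designs its rewards.

## A A hard family of MDPs

**Example A.1.** Let $h=n-3$. The states are $q_0,q_r,q_g$ and the *rungs* $0,\dots,h-1$. The state $q_g$ is absorbing, and $S=\{q_g\}$. The state $q_0$ has the actions $\mathtt{climb}$ and $\mathtt{skip}$, and every other state has one action. The reward is $3\gamma/4$ for $\mathtt{climb}$, $1$ at $q_r$, and $0$ otherwise. This defines the instance.

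For $t,\alpha\in[0,1]$, define the MDP $M(t,\alpha)$ as follows. The action $\mathtt{skip}$ leads to $q_r$ with probability $\alpha$ and to $q_g$ otherwise. The state $q_r$ leads to $q_g$. The action $\mathtt{climb}$ leads to rung $0$. Regard $q_g$ as rung $h$, and put

$$x_i(t)=(1-t)p^i+t(1-p)^i\quad(0\le i<h),\qquad x_h(t)=t(1-p)^h .$$

From rung $i<h$, the chain rises to rung $i+1$ with probability $x_{i+1}(t)/x_i(t)$ and otherwise falls to rung $0$. Thus an attempt that starts at rung $0$ reaches rung $i$ with probability $x_i(t)$.

The action $\mathtt{skip}$ is always feasible and earns $\gamma\alpha$. The action $\mathtt{climb}$ earns $3\gamma/4$ and is feasible exactly when $t>0$.

**Lemma A.2.** *$M(t,\alpha)$ fits the instance for all $t\in\{0,1/N,2/N,\dots,1\}$ and $\alpha\in\{0,1/2,1\}$.*

*Proof.* For $i<h-1$, the probability of rising is a convex combination of $p$ and $1-p$. At rung $h-1$ it equals

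$$(1-p)\,\frac{t\theta^{h-1}}{1-t+t\theta^{h-1}}\ \le\ 1-p .$$

This is zero for $t=0$. It is at least $p$ exactly when $t(\theta-1)\theta^{h-1}\ge1-t$, which holds for $t\ge1/N$. All remaining probabilities lie in $\{0,1/2,1\}$. $\square$

Only these finitely many MDPs are used in the lower bounds. If $1/p$ is an integer, their probabilities are rationals of $O(n\ln(1/p))$ bits.

Let $\Omega_j$ be the set of $j$-step paths from rung $0$ that are possible when $t=1$. It includes the paths possible for any other $t$. Let $\pi_t(\eta)$ be the probability of $\eta\in\Omega_j$ in $M(t,\alpha)$. For $z\in\mathbb C$, put $\nu(z)=|z|+|1-z|\ge1$.

**Lemma A.3.** *For $\eta\in\Omega_j$, the probability $\pi_t(\eta)$ is a polynomial in $t$. Moreover,*

$$\pi_t(\eta)\ge(1-t)^j\pi_0(\eta)\quad(t\in[0,1]),\qquad\sum_{\eta\in\Omega_j}|\pi_z(\eta)|\le\nu(z)^j\quad(z\in\mathbb C).$$

*Proof.* Split $\eta$ into attempts. An attempt that falls from rung $i$ has probability $x_i(t)-x_{i+1}(t)$. A last attempt that has reached rung $i\ge1$ without falling has probability $x_i(t)$. So $\pi_t(\eta)$ is a product of at most $j$ factors $(1-t)a+tb$ with $a,b\ge0$. This gives the first inequality.

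For the second, put $t=|z|/\nu(z)$. Then $|(1-z)a+zb|\le\nu(z)\big((1-t)a+tb\big)$. Hence $|\pi_z(\eta)|\le\nu(z)^j\pi_t(\eta)$, and the numbers $\pi_t(\eta)$ sum to 1. $\square$

## B Proofs of results from Sections 3 and 4

### B.1 Lower Bounds

Steps are numbered from $0$. After $\mathtt{climb}$, the run through the end of step $j$ is described by a path in $\Omega_j$. The motion on the rungs does not depend on memories or bids. So for a fixed shaper and policy, the conditional law of the memories and bids given the path does not depend on $t$ or $\alpha$.

*Proof of Theorem 3.1.* Let $\sigma$ be a deterministic optimal policy of $M(1/N,0)\otimes F$. By (C1), it plays $\mathtt{climb}$. For $\eta\in\Omega_j$, let $c(\eta)\in[0,R+1]$ be the conditional expectation of $r-r'$ on step $j$ under $\sigma$. The shaped value of $\sigma$ in $M(t,0)$ is $3\gamma/4-\mathrm{Pen}(t)$, where

$$\mathrm{Pen}(t)=\sum_{j\ge0}\gamma^j\sum_{\eta\in\Omega_j}\pi_t(\eta)c(\eta).$$

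By (C2), $\mathrm{Pen}(1/N)\le\epsilon$.

In $M(0,0)$, optimal policies play $\mathtt{skip}$ by (C1), so their shaped value is at most $0$. The value of $\sigma$ cannot be larger, so $\mathrm{Pen}(0)\ge3\gamma/4\ge3/8$.

For $j\le N/2$ we have $(1-1/N)^j\ge1/2$. Lemma A.3 therefore gives

$$\tfrac38\le\mathrm{Pen}(0)\le2\,\mathrm{Pen}(1/N)+(R+1)H\gamma^{N/2}\le\tfrac15+(R+1)He^{-N/(2H)} .$$

Since $3/8-1/5>1/6$, the theorem follows. $\square$

*Proof of Theorem 3.2.* Assume only (C1) for now. The shaper is passive, so every policy is a mixture of $\mathtt{climb}$ and $\mathtt{skip}$. The shaped value $g(\alpha)$ of $\mathtt{skip}$ is affine in $\alpha$ and does not depend on $t$. The shaped value of $\mathtt{climb}$ is

$$f(t)=\sum_{j\ge0}\lambda^j\sum_{\eta\in\Omega_j}\pi_t(\eta)c(\eta),$$

where $c(\eta)\in[-R,R]$ is now the conditional expectation of $r'$ on step $j$.

*The function $f$ is bounded on an ellipse.* By Lemma A.3, the series defines an analytic function on $\{z:\lambda\nu(z)<1\}$, and $|f(z)|\le R/(1-\lambda\nu(z))$ there. Let $c_0$ be the midpoint of the interval $f([0,1])$, so that $|c_0|\le RH$. Define

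$$E_s=\{z:\nu(z)\le\cosh s\},\qquad\Psi(s)=\max_{z\in E_s}|f(z)-c_0| .$$

Then $E_0=[0,1]$, and $2\Psi(0)$ is the length of $f([0,1])$. Put $s_1=H^{-1/2}$. Since $\cosh s\le1+0.6s^2$ on $[0,1]$, we have $\lambda\cosh s_1\le1-0.4/H$. Hence

$$\Psi(s_1)\le4RH.\tag{1}$$

*The function $f$ jumps at $0$.* Recall that $\epsilon<\gamma/4$, and let $t\in\{1/N,\dots,1\}$. By (C1), $\mathtt{skip}$ is not optimal in $M(t,1/2)$, and $\mathtt{climb}$ is not optimal in $M(t,1)$ or in $M(0,0)$. Therefore

$$f(0)<g(0),\qquad g(1/2)<f(t)<g(1).\tag{2}$$

Put $G=g(1)-g(1/2)=g(1/2)-g(0)>0$, and let $\|f'\|=\max_{[0,1]}|f'|$. By (2),

$$G<f(1/N)-f(0)\le\|f'\|/N .$$

The values of $f$ on the grid $\{0,1/N,\dots,1\}$ span an interval of length at most $f(1/N)-f(0)+G\le2\|f'\|/N$. Every point of $[0,1]$ is within $1/(2N)$ of the grid. Thus

$$G<2\Psi(0)\le3\|f'\|/N.\tag{3}$$

*The jump forces growth.* Put $s_0=5/\sqrt N$, which is at most $s_1$. The disc of radius $s_0^2/4$ around any point of $[0,1]$ lies in $E_{s_0}$, because $\cosh s_0\ge1+s_0^2/2$. Cauchy's estimate gives $\|f'\|\le4\Psi(s_0)/s_0^2$. With (3), this yields $\Psi(s_0)\ge\frac{25}6\Psi(0)\ge4\Psi(0)$.

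The map $z=(w+1)^2/(4w)$ satisfies $\nu(z)=\cosh(\ln|w|)$ and sends the circle $|w|=e^s$ onto the boundary of $E_s$. By the maximum principle and Hadamard's three-circles theorem, $\ln\Psi$ is convex on $[0,s_1]$. So $\Psi(s_1)\ge4^{s_1/s_0}\Psi(0)$. Using (1) and $4^{1/5}>e^{1/4}$, we get

$$2\Psi(0)\le8RH\exp\!\big(-\tfrac14\sqrt{N/H}\big).\tag{4}$$

*Conclusion.* In $M(0,0)$, the action $\mathtt{climb}$ never visits $S$. It falls short of the optimum by $g(0)-f(0)<f(1/N)-f(0)\le2\Psi(0)$. With (4), this proves the second statement.

Now assume (C2) as well. The action $\mathtt{skip}$ is optimal in $M(0,0)$ and in $M(0,1)$, so $g(0)\le\epsilon$ and $g(1)\ge\gamma-\epsilon$. Hence $G\ge\gamma/2-\epsilon>1/8$. The first statement follows from (3) and (4). $\square$

### B.2 From Tests to Shapers

Let $v\in X\subseteq Q$. Consider a Markov chain on $Q$ that starts at $v$ and whose transition matrix $P$ has all non-zero entries at least $p$. A non-empty set is *closed* if no transition leaves it. In a minimal closed set, every state reaches every state, including itself, by a path of length between $1$ and $n$. If $X$ has no closed subset, then from every state of $X$ some path of length at most $n$ leaves $X$.

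**Tests.** A *test* for $(X,v)$ is a finite-memory device with a fixed initial memory. It watches the chain until the chain first leaves $X$. It may toss coins and read bids, and on each step it makes a *charge*, which may be negative. Its *price* is the least expected $\lambda$-discounted total charge over all bidding strategies, where the bidder sees the test's memory.

A *$(\delta_0,\delta_1)$-test* satisfies the following for every such $P$.

- **(T1)** The price is non-negative.
- **(T2)** The price is at most $\delta_0$ if $X$ has no closed subset.
- **(T3)** The price is at least $\delta_1$ if $v$ belongs to a minimal closed subset of $X$.

Let $\Gamma=1/(1-\gamma)$, and let $k\ge1$ be the least integer with $\gamma^k\Gamma\le\epsilon/2$. Fix

$$\delta_1=H^{-n}(p/4)^{n^2+n},\qquad\Lambda=\frac{(\Gamma+1)(2/p)^{k+n^2}}{\delta_1},\qquad\delta_0=\frac{\epsilon}{2n\Lambda}.$$

Both $\ln\Lambda$ and $\ln(1/\delta_0)$ are at most $\mathrm{poly}(L)$.

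**Lemma B.1.** *Suppose that every pair $(X,v)$ has a $(\delta_0,\delta_1)$-test with bids in $B$ and charges in $[-C,C]$, where $C\ge1$. Then there is a correct finite-memory shaper with bid set $B$ and range at most $2H\Lambda C$. For this shaper, a fitting $M$ is feasible if and only if $V^*(M)>-1$. If $\lambda=\gamma$ and all charges are non-negative, the shaper is penalty-only.*

*Proof.* On step $j<k$, the shaper pays $(\gamma/\lambda)^jr(q,a)$, which is at most $2^k\le\Lambda$. From time $k$ on, it stores a partial map $\kappa$ from states to actions, initially empty, and follows three rules.

1. A *round* begins whenever the run is at a state $v\notin\mathrm{dom}\,\kappa$. The action played at $v$ is recorded as $\kappa(v)$.
2. If $v\notin S$, the shaper runs the test for $(X,v)$, where $X=\mathrm{dom}\,\kappa\setminus S$ now includes $v$. It pays $-\Lambda$ times each charge. The test ends before the next round begins. When no test is running, it pays $0$.
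3. If the agent ever departs from a recorded action, the shaper instead pays $-2H\Lambda C$ once and $0$ afterwards.

The claims on the range and on penalties are immediate. Keeping to recorded actions is always worth at least $-H\Lambda C$, so a departure is never optimal. We therefore disregard departures.

Let $U(\kappa,v)$ be minus the optimal value at the start of a round. For $a\in A(v)$, write $\kappa'=\kappa[v\mapsto a]$. During the round, the run follows the Markov chain given by $\kappa'$. Let $\tau$ be the time until it leaves $\mathrm{dom}\,\kappa'$. Call $v'$ an *exit* if the run can leave $\mathrm{dom}\,\kappa'$ at $v'$. Bids affect only the charges of the current test. Hence $U(\kappa,v)$ is the minimum over $a$ of the *cost*

$$\Lambda\cdot\mathrm{price}(\kappa',v)+\sum_{\text{exits }v'}\mathbb E\big[\lambda^\tau;\ \text{exit at }v'\big]\,U(\kappa',v'),$$

where the price is $0$ if $v\in S$. By (T1) and downward induction on $|\mathrm{dom}\,\kappa|$, we have $U\ge0$.

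*Optimal commitments.* Call $\kappa$ *clean* if $\mathrm{dom}\,\kappa\setminus S$ has no closed subset under $\kappa$. For clean $\kappa$, define winning actions and positions by downward induction. An action at $(\kappa,v)$ is *winning* if $\kappa'$ is clean and $(\kappa',v')$ is winning for every exit $v'$. A position is *winning* if it has a winning action.

Let $i=n-|\mathrm{dom}\,\kappa|$. We claim that a winning action costs at most $i\Lambda\delta_0$, and that any other action costs at least $\Lambda\delta_1(p/2)^{n(i-1)}$. The first bound follows from (T2) by induction on $i$. For the second, there are two cases.

- Suppose that $\kappa'$ is not clean. Since $\kappa$ is clean, a minimal closed subset of $\mathrm{dom}\,\kappa'\setminus S$ contains $v$. So (T3) applies.
- Suppose that $\kappa'$ is clean. Then $(\kappa',v')$ is not winning for some exit $v'$. A path of length at most $n$ leads to that exit, so its coefficient in the cost is at least $(\lambda p)^n\ge(p/2)^n$. The induction hypothesis applies.

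Consequently,

$$\text{winning actions cost at most }\epsilon/2,\qquad\text{all others cost at least }(\Gamma+1)(2/p)^k.\tag{5}$$

From a winning position, an optimal policy therefore plays only winning actions, and $\kappa$ stays clean. The map $\kappa$ changes at most $n$ times. Under a fixed clean $\kappa$, the probability of staying in $\mathrm{dom}\,\kappa\setminus S$ forever is zero. Hence such a policy visits $S$ infinitely often almost surely.

It follows that $v\in Q_1$ whenever $(\emptyset,v)$ is winning. Conversely, the policy $\sigma_g$ of Proposition 2.1 never leaves $Q_1$, and its restrictions to subsets of $Q_1$ are clean. By induction, $(\emptyset,v)$ is winning for every $v\in Q_1$.

*The first $k$ steps.* We discount all continuation values to time $0$. From a state of $Q_1$ at a time before $k$, following $\sigma_g$ until time $k$ and continuing optimally is worth at least $-\epsilon/2$, by (5).

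At a state outside $Q_1$, every action has a successor outside $Q_1$. Suppose that the agent plays an action with a successor outside $Q_1$. Whatever it does later, the run is then outside $Q_1$ at time $k$ with probability at least $p^k$. By (5), the continuation is worth at most

$$\Gamma-(\lambda p)^k(\Gamma+1)(2/p)^k\le-1.$$

Thus $V^*(M)\le-1$ if $M$ is infeasible. If $M$ is feasible, Proposition 2.2 shows that every optimal policy $\sigma_*$ stays in $Q_1$ through time $k$. Hence $\sigma_*$ is feasible.

*The value.* Let $\sigma$ be any feasible policy. It stays in $Q_1$ almost surely. Following it for $k$ steps and continuing optimally is worth at least $J(\sigma)-\gamma^k\Gamma-\epsilon/2\ge J(\sigma)-\epsilon$. On the other hand, $U\ge0$ and $r\ge0$ give $V^*(M)\le J(\sigma_*)$. Therefore

$$\mathrm{val}(M)-\epsilon\le V^*(M)\le J(\sigma_*)\le\mathrm{val}(M).$$

This proves (C1) and (C2), and shows that $V^*(M)\ge-\epsilon>-1$. $\square$

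### B.3 Construction of the Tests

We write $W_D$ for the principal submatrix of a matrix $W$ indexed by $D$. The next lemma is a form of the matrix-forest theorem (see Pitman & Tang, 2016).

**Lemma B.2.** *Let $W$ be a substochastic matrix. Let each index $q$ independently choose the successor $q'$ with probability $W(q,q')$, and no successor with the remaining probability. Then $\det(I-W)$ is the probability that the chosen edges contain no cycle, where loops count as cycles.*

*Proof.* Let $W'$ be the adjacency matrix of the chosen edges. Its rows are independent and the determinant is multilinear, so $\det(I-W)=\mathbb E\det(I-W')$. If there is no cycle, $W'$ is nilpotent and $\det(I-W')=1$. If there is a cycle, the rows of $I-W'$ along it sum to zero, and the determinant is $0$. $\square$

Put $\beta=\lambda^2$, so that $\beta\ge1/4$ and $1/H\le1-\beta\le2/H$. Define

$$K=\sum_{j\ge1}(1-\beta)\beta^{j-1}(P_X)^j,\qquad\mu=\frac1{1+2np^{-n}/H}.$$

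The matrix $K$ is substochastic.

**Lemma B.3.** *Let $\emptyset\ne D\subseteq X$. If $X$ has no closed subset, then $\det(I-K_D)\in[\mu,1]$. If $D$ is a minimal closed set, then $\det(I-K_D)=0$ and every entry of $K_D$ is at least $(p/4)^n/H$.*

*Proof.* Suppose that $X$ has no closed subset, and apply Lemma B.2 to $P_X$. No cycle arises if every state chooses the first step of a shortest path out of $X$, where leaving $X$ counts as choosing no successor. Hence $x:=\det(I-P_X)\ge p^n$.

The choices for $\beta P_X$ are obtained from those for $P_X$ by deleting each edge independently with probability $1-\beta$. So $0<\det(I-\beta P_X)\le x+n(1-\beta)$. Since $I-K=(I-P_X)(I-\beta P_X)^{-1}$, we get

$$\det(I-K)\ge\frac{x}{x+2n/H}\ge\mu .$$

A graph with no cycle in $X$ has none in $D$. Lemma B.2 therefore gives $1\ge\det(I-K_D)\ge\det(I-K)\ge\mu$.

If $D$ is a minimal closed set, then $K_D$ is stochastic, so $\det(I-K_D)=0$. Any two of its states are joined by a path of length between $1$ and $n$. Hence each entry of $K_D$ is at least $(1-\beta)\beta^{n-1}p^n\ge(p/4)^n/H$. $\square$

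The next lemma shows that polynomials in these determinants can be charged from a single run. We write $\|\varphi\|_1$ for the sum of the absolute values of the coefficients of $\varphi$.

**Lemma B.4.** *Let $(\varphi_b)_{b\in B}$ be real polynomials of degree at most $2d$ with $\varphi_b\ge0$ and $\varphi_b(0)=1$. Suppose that $\min_b\varphi_b(x)\le\delta_0$ for every $x\in[\mu,1]$. Then every pair $(X,v)$ has a $(\delta_0,\delta_1)$-test with bids in $B$ and charges bounded in absolute value by*

$$C=(6n)^{n(2d+1)}\max_b\|\varphi_b\|_1 .$$

*Proof.* For a walk $\omega=v_0\cdots v_\ell$, write $K(\omega)=\prod_{i=1}^{\ell}K(v_{i-1},v_i)$. For each $D$ with $v\in D\subseteq X$, fix a cycle $\omega_D$ that passes through each state of $D$ once. For $D=\{v\}$, this is a loop. Consider

$$\Phi_{D,b}=K(\omega_D)\,\varphi_b\big(\det(I-K_D)\big)$$

as a formal polynomial in the entries of $K_D$.

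*Each monomial is a walk.* Every monomial of $\det(I-K_D)$ is a product along disjoint cycles. So every monomial of $\Phi_{D,b}$ describes a directed multigraph on $D$ in which each vertex has equal in-degree and out-degree. This multigraph contains $\omega_D$, so it is connected. By Euler's theorem, the monomial equals $K(\omega)$ for some closed walk $\omega$ from $v$, of length between $1$ and $n(2d+1)$.

Choosing one walk for each monomial gives

$$\Phi_{D,b}=\sum_\omega c_\omega K(\omega).$$

The walks and their coefficients do not depend on $P$. The absolute coefficients of $\det(I-K_D)$ sum to at most $2^nn!\le(2n)^n$. Hence $|c_\omega|\le(2n)^{2nd}\|\varphi_b\|_1$.

*The test.* The test stops as soon as the chain leaves $X$. Until then, it acts as follows.

1. It waits for the first return to $v$. On that step, it draws $D$ uniformly among the subsets of $X$ that contain $v$.
2. It records the bid $b$ that accompanies the next action, and ignores all other bids.
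3. Beginning with that action, it *marks* each step independently with probability $1-\lambda$. It keeps a list consisting of $v$ followed by the states entered on marked steps.
4. If a marked step makes the list equal to a chosen walk $\omega$ of length $\ell$, it charges $\lambda c_\omega\big((1+\lambda)/\lambda\big)^\ell$. It stops after $n(2d+1)$ marks.

Since $(1+\lambda)/\lambda\le3$, the charges are bounded by $C$.

*Its price.* Start from $q\in X$, and let $\tau$ be the number of steps up to and including the next mark. Then

$$\mathbb E\big[\lambda^\tau;\ \text{the chain stays in }X\text{ and the marked step enters }q'\big]=\sum_{j\ge1}\lambda^{2j-1}(1-\lambda)(P_X)^j(q,q')=\frac\lambda{1+\lambda}K(q,q').$$

Discount to the time of the return to $v$, so that the $j$th subsequent step has weight $\lambda^{j-1}$. By the Markov property, the expected discounted charge for $\omega$ is $c_\omega K(\omega)$. Summing over $\omega$, the price is

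$$\rho\cdot\mathbb E_D\Big[K(\omega_D)\min_b\varphi_b\big(\det(I-K_D)\big)\Big].$$

Here $\rho\in[0,1]$ is the expected discount at the first return to $v$, counted as zero if the chain leaves $X$ first or never returns.

Every factor is non-negative, which gives (T1). Lemma B.3 gives (T2). Finally, suppose that $v$ lies in a minimal closed subset of $X$. Then $\rho\ge(p/2)^n$, and that subset is drawn with probability at least $2^{-n}$. By Lemma B.3, the price is at least

$$(p/2)^n\,2^{-n}\big((p/4)^n/H\big)^n=\delta_1 .$$

This is (T3). $\square$

*Proof of Theorem 4.1.* By Lemma B.1, it suffices to give $(\delta_0,\delta_1)$-tests for which $\ln C$ satisfies the stated bounds.

(a) Let $m=n\lceil p^{-n}\ln(1/\delta_0)\rceil$. The test charges $\lambda^{1-m}$ on its $m$th step if the chain has not left $X$, and charges nothing otherwise. Its price is the probability of staying in $X$ for $m$ steps. This is $1$ if $v$ lies in a closed subset of $X$. It is at most $(1-p^n)^{m/n}\le\delta_0$ if $X$ has no closed subset. The charges are non-negative, and $\ln C\le m\ln(1/\lambda)\le2m/H$.

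(b) Let $T_d$ be the Chebyshev polynomial of degree $d=\lceil\mu^{-1/2}\log_4(4/\delta_0)\rceil$. Use the single polynomial

$$\varphi(x)=\left(\frac{T_d(1+\mu-x)}{T_d(1+\mu)}\right)^2 .$$

We have $|T_d|\le1$ on $[-1,1]$, and $T_d(1+\mu)\ge\frac12(1+\sqrt\mu)^d\ge\frac12\,2^{d\sqrt\mu}$. So $\varphi\le\delta_0$ on $[\mu,1]$. Also $\|T_d\|_1\le3^d$, $\|1+\mu-x\|_1\le3$ and $T_d(1+\mu)\ge1$, so $\|\varphi\|_1\le81^d$. Lemma B.4 gives a test with $|B|=1$ and

$$\ln C=O\big(dn\ln(6n)\big)\le\mathrm{poly}(L)\Big(1+\sqrt{p^{-n}/H}\Big).$$

(c) Let $B=\{0,\dots,\lfloor\log_2(1/\mu)\rfloor\}$ and $d=\lceil\log_4(1/\delta_0)\rceil$, and put

$$\varphi_b(x)=(1-2^bx)^{2d}.$$

For $x\in[\mu,1]$, the bid $b=\lfloor\log_2(1/x)\rfloor$ has $2^bx\in(1/2,1]$, so $\varphi_b(x)\le4^{-d}\le\delta_0$. Moreover, $\|\varphi_b\|_1\le(1+1/\mu)^{2d}$ and $1/\mu\le1+np^{-n}$. Hence $|B|=O(n\ln(1/p))$, and Lemma B.4 gives $\ln C\le\mathrm{poly}(L)$. $\square$
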